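\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\newcommand{\eps}{\varepsilon}

\title{A Sharp No-Hair Theorem for Transformers:\\ What Is Left of a Prompt at Late Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A field around a black hole dies out along a tail whose amplitude is fixed by a few charges. We find the corresponding tail for a transformer. Xiang proved that when two prompts are followed by the same $t$ tokens, the hidden states of an $L$-layer pre-LN transformer with non-degenerate activations differ by $O((\ln t)^{L-1}/t)$. We sharpen this bound to an asymptotic formula for the full nonlinear network, valid for every continuation with limiting statistics, including almost every sample of a stationary source. The leading coefficient is an explicit linear function of a \emph{charge} of the prompt. For almost all weights no non-degeneracy assumption is needed, and the formula gives a matching lower bound. With rotary encodings, the rate $(\ln t)^{L-1}/t$ is then attained at typical times by \emph{every} pair of distinct prompts, unless a single token fills the continuation. Without positional encodings the charge records only token counts, and the order of the tokens after a start token is forgotten faster by exactly one logarithm. For arbitrary continuations we lower Xiang's bound by a factor $(L-1)!$ at every $t$ and extend it to ALiBi and sliding windows.
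\end{abstract}

\section{Introduction}

Strike a bell and wait. The first instant of sound depends on every detail of the blow. A few seconds later only a hum remains, whose pitch belongs to the bell and in which the blow survives as a handful of amplitudes. To describe the hum one needs more than a bound on its loudness: one needs its shape, and the rule that turns the blow into those amplitudes.

Black holes have been studied in this order. Price found the rate at which an exterior field decays \cite{price}. The leading term of the decay was established much later, with its coefficient expressed through conserved charges \cite{aag}. For transformers, Xiang \cite{xiang} proposed the analogy and took the first step. If two prompts of length at most $P$ are followed by the same $t$ tokens, and the inputs of the normalisation layers stay away from zero, then the distance between the two hidden states after $L$ blocks obeys
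\begin{equation}\label{eq:xiang}
\delta_L(t)\le K_3\sum_{n=0}^{L-1}(K_1+2K_2)^n\cdot\frac{P\,(L+\ln t)^{L-1}}{t}.
\end{equation}
The constants $K_2,K_3$ are proportional to $e^{2B}$, where $B$ bounds the attention logits. The rate is known to be attained in a linear model \cite{xiang} and by one specially built network with uniform attention \cite{qiao}.

These examples leave open what a given network does. Does it really forget this slowly, and which features of the prompt go last? We answer both questions by computing the tail.

\paragraph{How the results and the earlier theorem relate.} Theorem~\ref{thm:uniform} has the hypotheses of \eqref{eq:xiang} and a stronger conclusion. The main results, Theorems~\ref{thm:tail} and~\ref{thm:generic}, also require an analytic activation and a continuation with limiting statistics. They concern the limit $t\to\infty$ and do not predict the exponents measured in \cite{xiang} over finite windows.

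\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A smaller bound for every continuation.} We improve \eqref{eq:xiang} by a factor of at least $(L-1)!$, replace $\ln t$ by $\ln(1+t/P)$, and admit ALiBi and sliding windows, which \cite{xiang} excludes (Section~\ref{sec:dilution}).
\item \textbf{The exact tail.} The difference of the hidden states equals
\[
\frac{(\ln t)^{L-1}}{(L-1)!\,t}\,\big(F(z_t)+o(1)\big),
\]
where $z_t$ is the current token with its rotary phase and $F$ is linear in the charges of the prompts. If the statistics converge at a polynomial rate, the expansion continues through all lower powers of $\ln t$, with a power-saving error (Section~\ref{sec:tail}).
\item \textbf{Amplitude and oscillation.} The factor $e^{2BL}$ in \eqref{eq:xiang} drops to $e^{2B}$ in the leading coefficient. For text with polynomially decaying correlations, the time-averaged coefficient has a bound with no exponential of the logits, and the tail oscillates at integer combinations of the rotary frequencies (Section~\ref{sec:tail}).
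\item \textbf{A matching lower bound for almost every network.} With rotary encodings, $F\ne0$ for all pairs of distinct prompts at once. Without them, $F\neq0$ exactly when the centred token counts differ, and reordering the tokens after a start token leaves a difference of order $(\ln t)^{L-2}/t$ (Section~\ref{sec:generic}).
\end{enumerate}

\section{Related work}

\paragraph{Where this paper sits.} Earlier work offers upper bounds for nonlinear networks and exact formulas for simplified models. We obtain an exact formula for the nonlinear network. The problem, the prompt offset and the distinction between a direct path and relay all come from \cite{xiang}.

\paragraph{Sensitivity bounds.} Hahn \cite{hahn} showed that one token in $n$ has influence $O(1/n)$ under unmasked soft attention. Pasten et al.\ \cite{pasten} proved a qualitative continuity theorem for decoders. Qiao et al.\ \cite[Theorems 4.2 and 4.4]{qiao} proved the bound $O((\ln n)^{L-1}/n)$ for a one-token change in decoders without normalisation, and built a network of each depth that attains it on suitable inputs. Theirs is the closest lower bound we know. Theorem~\ref{thm:generic} passes from one network and chosen inputs to almost all networks and, with rotary encodings, all pairs of prompts.

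\paragraph{Solvable models.} Chowdhury \cite{chowdhury} derives the profile $(\ln t)^{L-1}/((L-1)!\,t)$ from powers of the Ces\`aro matrix. It also appears in the linear relay model of \cite{xiang}, which has uniform attention and one scalar gain per layer. Our formula replaces those gains by integral operators computed from the weights and the text. Duerinckx, Geshkovski and Rossi \cite{dgr} obtain a mean-field limit and next-order correlations for a particle model of causal attention.

\paragraph{Long-context limits.} Hu et al.\ \cite{hu} prove that the hidden state of a rotary transformer converges when a block of text is repeated. Lemma~\ref{lem:background} adapts their layerwise averaging argument to non-periodic text. The prompt is absent from that limit, and our subject is the correction that contains it. A first-order long-context response, carried through the later layers by the residual connection, is used for parameter extraction in \cite{extraction}.

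\paragraph{Generic weights.} Nikolaou et al.\ \cite{nikolaou} combine real-analyticity in the weights with an explicit example to show that almost every transformer separates distinct inputs. We borrow this method and apply it to the coefficient of the tail, which gives the size of the separation. One of our examples uses the observation of Kazemnejad et al.\ \cite{kazemnejad} that attention to a start token reveals position.

\section{Setup}

\subsection{What to compare}

Let $\Sigma$ be a finite vocabulary. A non-empty prompt $x$ has tokens $x_j$ at positions $-|x|<j\le0$ and is followed by a continuation $c_1c_2\cdots$. A second run has a prompt $x'$ and the same continuation. Put $P=\max(|x|,|x'|)$. Let $h_l(i)$ and $h'_l(i)\in\mathbb R^d$ be the residual streams at position $i$ after $l$ blocks.

\begin{definition}[Prompt offset \cite{xiang}]
For $t\ge1$, let $\Delta_l(t)=h'_l(t)-h_l(t)$ and $\delta_l(t)=\|\Delta_l(t)\|$.
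\end{definition}

\subsection{What to measure}

An oscillating tail can pass near zero, so a lower bound must allow some exceptional times.

\begin{definition}[Exact order]
The offset has \emph{exact order} $(\ln t)^k/t$ if the sequence $t\,\delta_L(t)/(\ln t)^k$, $t\ge2$, is bounded and, for every $\eps>0$, exceeds some positive constant outside a set of upper density at most $\eps$.
\end{definition}

\subsection{Prompts and continuations}

Let $d_h\le d$ be the head dimension. The rotary encoding is given by a matrix $R$ that turns some coordinate planes of $\mathbb R^{d_h}$ through angles $\omega_1,\omega_2,\dots$ and fixes the other coordinates. A model without positional encoding has $R=I$. The closure $G$ of $\{R^j:j\in\mathbb Z\}$ is a compact abelian Lie group of dimension at most $d/2$, with Haar probability measure $m$.

Put $X=\Sigma\times G$, with distance $\mathbf 1[v\ne v']+\|g-g'\|$. We write $g_z$ for the second coordinate of $z\in X$ and $[z]$ for the point mass at $z$. Position $j\ge1$ has the label $z_j=(c_j,R^j)$.

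\begin{definition}[Regular continuation]
The continuation is \emph{regular} if $\nu_n=\frac1n\sum_{j=1}^n[z_j]$ converges weakly to a measure $\nu$. Equivalently,
\[
\disc(n):=\sup_{f\ 1\text{-Lipschitz}}\Big|\int f\,d\nu_n-\int f\,d\nu\Big|\longrightarrow0 .
\]
It is \emph{$\eta$-regular}, for $0<\eta<1$, if $\disc(n)=O(n^{-\eta})$. The token frequencies are $p_v=\nu(\{v\}\times G)$.
\end{definition}

The marginal of $\nu$ on $G$ is invariant under $R$, so it equals $m$. For $R=I$, regularity says only that token frequencies converge. The next proposition, proved in Appendix~\ref{app:proofs}, supplies examples.

\begin{proposition}[Stationary text is regular]\label{prop:text}
Almost every sample of a stationary process on $\Sigma$ is regular. Suppose also that the autocovariances of the indicators $\mathbf 1[c_j=v]$ at lag $n$ are $O(n^{-\gamma})$ for some $\gamma>0$. Then almost surely $\nu=p\otimes m$, with $p$ the law of $c_1$. If moreover the angles $\omega_a$ are algebraic, the sample is almost surely $\eta$-regular for some $\eta>0$.
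\end{proposition}

Standard rotary angles are rational powers of an integer, hence algebraic, and the first is $\omega_1=1$.

\begin{definition}[Charge]
The \emph{charge} of a prompt, relative to a regular continuation, is the signed measure
\[
Q(x)=\sum_{-|x|<j\le0}[(x_j,R^j)]-|x|\,\nu .
\]
\end{definition}

For $R=I$ it is the vector of token counts minus $|x|\,p$.

\section{A sharp no-hair theorem}

\subsection{Setting and notation}

\paragraph{Architecture.} We use the pre-LN decoders of \cite{xiang}. Token $v$ has embedding $e_v$, so $\Delta_0\equiv0$. The normalisation is $\LN(h)=\sqrt d\,\Pi h/\|\Pi h\|$, where $\Pi$ subtracts the mean (LayerNorm) or is the identity (RMSNorm). We set $\LN(h)=0$ if $\Pi h=0$. For a query state $h$ and a key state $\bar h$, a head has logit and value
\[
s(h,\bar h,g)=\frac{\langle W_Q\LN(h),\,g\,W_K\LN(\bar h)\rangle}{\sqrt{d_h}},\qquad u(\bar h)=W_OW_V\LN(\bar h).
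\]
At position $i$ of block $l$, the head averages $u(h_{l-1}(j))$ over $j\le i$ with weights proportional to $\exp s(h_{l-1}(i),h_{l-1}(j),R^{j-i})$. Adding the outputs of all heads to $h_{l-1}$ gives $\tilde h_l$. Then $h_l=\tilde h_l+M_l(\tilde h_l)$ in a sequential block and $h_l=\tilde h_l+M_l(h_{l-1})$ in a parallel one. Here $M_l(h)=W_2\,\varphi(W_1\LN(h))$, with a real-analytic activation $\varphi$ such as GELU, SiLU or SwiGLU. Section~\ref{sec:dilution} needs only that $\varphi$ is locally Lipschitz. Linear maps may have biases, and heads may share key and value matrices.

\paragraph{Constants.} Fix $r>0$. The map $\LN$ is bounded everywhere and Lipschitz on $\{\|\Pi h\|\ge r\}$. Let $B$ bound $|s|$. For one head, let $V$ bound $\|u\|$, and let $\rho$ and $\lambda$ be Lipschitz constants, on that set, of $u$ and of $s$ in each state. For a block, $V$, $\rho$ and $\lambda V$ stand for their sums over heads. Let $\mu$ be a Lipschitz constant of $M_l$ on the same set. Taking maxima over blocks, put
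\[
\kappa=(1+\mu)(\rho+2\lambda V),\quad K_1=(1+\mu)(1+2\lambda V),\quad K_2=e^{2B}\kappa,\quad K_3=3(1+\mu)e^{2B}V .
\]
These are the constants of \eqref{eq:xiang}. The hypothesis of \eqref{eq:xiang}, which we use only in Section~\ref{sec:dilution}, is the following.

\begin{assumption}[Non-degenerate runs]\label{ass:runs}
At every continuation position of both runs, each input $h$ of a normalisation layer, other than a token embedding, satisfies $\|\Pi h\|\ge r$.
\end{assumption}

\subsection{Dilution}\label{sec:dilution}

In this subsection only, each head may multiply its unnormalised attention weights by $w(i-j)$, where $w\ge0$ is non-increasing and $w(0)>0$. An exponential $w$ gives ALiBi, and an indicator gives a sliding window. The lemma adapts \cite[Lemma 3]{xiang}.

\begin{lemma}[One-layer recursion]\label{lem:recursion}
Under Assumption~\ref{ass:runs}, if $\delta_{l-1}(j)\le f(j)$ for all $j\ge1$ with $f$ non-increasing, then
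\[
\delta_l(i)\le K_1f(i)+\frac{K_2}{i}\sum_{j=1}^if(j)+K_3\frac{P}{P+i}.
\]
\end{lemma}
\begin{proof}
Fix a head. The prompt keys carry the smallest values of $w$, so the attention masses $\alpha,\alpha'$ on the two prompts are at most $e^{2B}P/(P+i)$. Write the output as $\alpha A_{\rm P}+(1-\alpha)A$, where $A$ is the attention average over the continuation alone and $\|A_{\rm P}\|\le V$. The outputs of the two runs differ by
\[
(1-\alpha)(A-A')+(\alpha'-\alpha)A'+\alpha A_{\rm P}-\alpha'A'_{\rm P},
\]
which has norm at most $\|A-A'\|+3Ve^{2B}P/(P+i)$.

Interpolate the logits $s_j$ and values $u_j$ linearly between the runs, and let $a_j$ be the attention weights within the continuation. The derivative of $A$ along this path is $\sum_ja_j[\dot u_j+\dot s_j(u_j-A)]$. Since $\|\dot u_j\|\le\rho f(j)$ and $|\dot s_j|\le\lambda(f(i)+f(j))$, its norm is at most $2\lambda Vf(i)+(\rho+2\lambda V)\sum_ja_jf(j)$. As functions of $j$, $w(i-j)$ is non-decreasing and $f(j)$ is non-increasing, so Chebyshev's sum inequality gives
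\[
\sum_{j=1}^ia_jf(j)\le e^{2B}\,\frac{\sum_{j=1}^iw(i-j)f(j)}{\sum_{j=1}^iw(i-j)}\le\frac{e^{2B}}i\sum_{j=1}^if(j).
\]
Sum over heads, add $f(i)$ for the residual connection, and multiply by $1+\mu$ for the MLP.
\end{proof}

\begin{theorem}[Bound for every continuation]\label{thm:uniform}
Under Assumption~\ref{ass:runs}, for every $t\ge1$,
\begin{equation}\label{eq:uniform}
\delta_L(t)\le K_3\sum_{n=0}^{L-1}(K_1+K_2)^n\cdot\frac{P}{P+t}\sum_{k=0}^{L-1}\frac{\ln^k(1+t/P)}{k!}.
\end{equation}
The right side is at most that of \eqref{eq:xiang} divided by $(L-1)!$.
\end{theorem}
\begin{proof}
Let $\ell=\ln(1+t/P)$ and $\psi_k(t)=e^{-\ell}\sum_{n=0}^k\ell^n/n!$. This function is at most $1$, decreases in $t$ and increases in $k$. Substituting $dt=Pe^\ell d\ell$ in the integral, we get
\[
\frac1i\sum_{j=1}^i\psi_k(j)\le\frac{P+\sum_{j=1}^i\psi_k(j)}{P+i}\le\frac{P+\int_0^i\psi_k(t)\,dt}{P+i}=\psi_{k+1}(i).
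\]
By Lemma~\ref{lem:recursion} and induction, $\delta_l\le C_l\psi_{l-1}$, with $C_1=K_3$ and $C_l=(K_1+K_2)C_{l-1}+K_3$. This is \eqref{eq:uniform}. For the comparison, the binomial theorem gives $\sum_{k<L}\ell^k/k!\le(L-1+\ell)^{L-1}/(L-1)!$, and $\ell\le1+\ln t$.
\end{proof}

\subsection{Direct path and relay}

From now on the continuation is regular. Both runs will approach a \emph{background} $H_l:X\to\mathbb R^d$, obtained by letting each query attend to $\nu$. Set $H_0(v,g)=e_v$. For each head of block $l$, put
\begin{gather*}
Z(z)=\int e^{s(H_{l-1}(z),H_{l-1}(y),g_z^{-1}g_y)}\,\nu(dy),\qquad
a(z,y)=\frac{e^{s(H_{l-1}(z),H_{l-1}(y),g_z^{-1}g_y)}}{Z(z)},\\
U(z)=\int a(z,y)\,u(H_{l-1}(y))\,\nu(dy).
\end{gather*}
Let $\tilde H_l=H_{l-1}+\sum_{\rm heads}U$, and obtain $H_l$ by adding the MLP update as in the network.

\begin{assumption}[Non-degenerate background]\label{ass:background}
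For $1\le l\le L$, $\Pi H_{l-1}$ has no zero on $X$, and neither has $\Pi\tilde H_l$ if block $l$ is sequential.
\end{assumption}

This condition does not involve the prompts. By Lemma~\ref{lem:generic} below, it holds for almost all weights when $d\ge6$. Under it, every $H_l$ is smooth.

Let $J_l(z)=I+DM_l(\tilde H_l(z))$ in a sequential block and $J_l=I$ in a parallel one. The response of block $l$ to one extra key, of state $\bar h$ and phase $g$, is
\begin{equation}\label{eq:E}
E_l(z;\bar h,g)=J_l(z)\sum_{\rm heads}\frac{e^{s(H_{l-1}(z),\bar h,g_z^{-1}g)}}{Z(z)}\big(u(\bar h)-U(z)\big).
\end{equation}
The \emph{direct term} adds these responses over each prompt:
\[
D_l(z)=\sum_{-|x'|<j\le0}E_l(z;h'_{l-1}(j),R^j)-\sum_{-|x|<j\le0}E_l(z;h_{l-1}(j),R^j).
\]
For a signed measure $q$ on $X$, put $(\sS q)(z)=\int E_1(z;e_v,g)\,q(dv,dg)$. The definition of $U$ gives $\sS\nu=0$, and so
\begin{equation}\label{eq:D1}
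D_1=\sS\big(Q(x')-Q(x)\big).
\end{equation}
The \emph{relay operator} of block $l$ acts on functions $f:X\to\mathbb R^d$ by
\[
(\sT_lf)(z)=\int\Gamma_l(z,y)f(y)\,\nu(dy),\qquad\Gamma_l(z,y)=\partial_{\bar h}E_l(z;H_{l-1}(y),g_y).
\]
Its kernel is smooth. Neither $\sS$ nor $\sT_l$ depends on the prompts.

We work under Assumption~\ref{ass:background} for the rest of this section. The symbol $\eps_i$ denotes a scalar, vector or matrix sequence that is $o(1)$, and is $O(i^{-\eta})$ if the continuation is $\eta$-regular. It may change between occurrences. Because $\eta<1$, this class contains the sequences that are $O(1/i)$ and is closed under taking norms and Ces\`aro means. Implied constants may depend on the weights, the prompts and the continuation.

It helps to keep the numerators and denominators of attention separate. For a fixed block $l$, abbreviate $h=h_{l-1}$, $H=H_{l-1}$ and $\Delta=\Delta_{l-1}$. Let $\Psi(h,\bar h,g)$ list the pairs $(e^s,e^su(\bar h))$ over the heads, and put
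\[
b(i)=\frac1i\sum_{-|x|<j\le i}\Psi(h(i),h(j),R^{j-i}),\qquad b_\infty(z)=\int\Psi(H(z),H(y),g_z^{-1}g_y)\,\nu(dy).
\]
Then $h_l(i)=\Phi(h(i),b(i))$ and $H_l(z)=\Phi(H(z),b_\infty(z))$, where $\Phi$ takes the ratios and applies the residual and MLP updates. We use three facts about these maps.
\begin{itemize}
\item $\Phi$ is smooth near the compact set $\{(H(z),b_\infty(z)):z\in X\}$.
\item For $h$ near $H(X)$, $\Psi$ and its derivatives in $(h,g)$ are bounded uniformly in $\bar h\in\mathbb R^d$, since $\LN(\bar h)$ is bounded.
\item If $\bar h$ is also near $H(X)$, each derivative of $\Psi$ is bounded.
\end{itemize}
The second fact makes degenerate activations at finitely many positions harmless.

\begin{lemma}[Approach to the background]\label{lem:background}
In both runs and every block, $b(i)=b_\infty(z_i)+\eps_i$ and $h_l(i)=H_l(z_i)+\eps_i$.
\end{lemma}
\begin{proof}
We have $h_0(i)=H_0(z_i)$. Suppose $h(i)=H(z_i)+\eps_i$. From some position on, the states are near $H(X)$, and the earlier keys contribute $O(1/i)$ to $b(i)$. Replacing the query and the remaining keys by their backgrounds costs a multiple of $\|\eps_i\|+\frac1i\sum_{j=1}^i\|\eps_j\|$. Hence
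\[
b(i)=\int\Psi(H(z_i),H(y),R^{-i}g_y)\,\nu_i(dy)+\eps_i .
\]
The integrand is Lipschitz in $y$, uniformly in $i$, so replacing $\nu_i$ by $\nu$ costs $O(\disc(i))$. Applying $\Phi$ completes the induction.
\end{proof}

The error $\eps_i$ is usually far larger than the offset. The next lemma shows that it enters the offset only as a \emph{relative} error.

\begin{lemma}[One-layer linearisation]\label{lem:linear}
Let $Y_j(z)=E_l(z;h'(j),R^j)-E_l(z;h(j),R^j)$ and $\Lambda_i=1+\sum_{j=1}^i\|\Delta(j)\|$. There is a smooth matrix function $A_l$ on $X$ such that
\begin{equation}\label{eq:linear}
\Delta_l(i)=\big(A_l(z_i)+\eps_i\big)\Delta(i)+\frac1i\Big(D_l(z_i)+\sum_{j=1}^iY_j(z_i)+\eps_i\Lambda_i\Big).
\end{equation}
Each $Y_j$ is smooth, and for large $j$,
\begin{equation}\label{eq:Y}
\big\|Y_j-\Gamma_l(\cdot,z_j)\Delta(j)\big\|_{C^1(X)}\le\eps_j\|\Delta(j)\| .
\end{equation}
\end{lemma}
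\begin{proof}
By Lemma~\ref{lem:background}, the segment from $(h(i),b(i))$ to $(h'(i),b'(i))$ lies within $\eps_i$ of the point $(H(z_i),b_\infty(z_i))$. Integrating along the segment, with derivatives evaluated at that point, gives
\[
\Delta_l(i)=(\partial_h\Phi+\eps_i)\Delta(i)+(\partial_b\Phi+\eps_i)\big(b'(i)-b(i)\big).
\]
In $b'(i)$, first move the query from $h'(i)$ to $h(i)$, keeping the primed keys. The proof of Lemma~\ref{lem:background} applies to $\partial_h\Psi$, uniformly over queries on this segment. Therefore
\[
b'(i)-b(i)=\Big(\int\partial_h\Psi(H(z_i),H(y),R^{-i}g_y)\,\nu(dy)+\eps_i\Big)\Delta(i)+\frac1iN_i(h(i)),
\]
where
\[
N_i(\hat h)=\sum_{-|x'|<j\le i}\Psi(\hat h,h'(j),R^{j-i})-\sum_{-|x|<j\le i}\Psi(\hat h,h(j),R^{j-i}).
\]
For $\hat h$ near $H(X)$, the prompts and the finitely many early keys contribute $O(1)$ to $N_i$ and to its derivative. Each later pair of terms contributes $O(\|\Delta(j)\|)$ to both. Thus $N_i$ and its derivative are $O(\Lambda_i)$, and $N_i(h(i))=N_i(H(z_i))+\eps_i\Lambda_i$.

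By the quotient rule, $\partial_b\Phi$ at $(H(z),b_\infty(z))$ maps $\Psi(H(z),\bar h,g_z^{-1}g)$ to $E_l(z;\bar h,g)$. So it maps $N_i(H(z_i))$ to $D_l(z_i)+\sum_{j=1}^iY_j(z_i)$. This proves \eqref{eq:linear}, with $A_l=\partial_h\Phi+\partial_b\Phi\int\partial_h\Psi\,d\nu$.

Finally, for large $j$,
\[
Y_j(z)=\int_0^1\partial_{\bar h}E_l\big(z;h(j)+\tau\Delta(j),R^j\big)\,d\tau\ \Delta(j).
\]
The points $h(j)+\tau\Delta(j)$ lie within $\eps_j$ of $H(z_j)$, and $E_l$ is jointly smooth there. This gives \eqref{eq:Y}.
\end{proof}

\begin{lemma}[Logarithmic averages]\label{lem:log}
Let $f$ be a Lipschitz map from $X$ to a Banach space, and let $k\ge0$ be an integer. Then
\[
\sum_{j=1}^i\frac{(\ln j)^k}{k!\,j}f(z_j)=\frac{(\ln i)^{k+1}}{(k+1)!}\int f\,d\nu+o\big((\ln i)^{k+1}\big).
\]
If the continuation is $\eta$-regular, the remainder is a constant vector plus $O(i^{-\eta}(\ln i)^k)$.
\end{lemma}
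\begin{proof}
For constant $f$, compare the sum with an integral. We may therefore assume $\int f\,d\nu=0$. Testing against linear functionals shows that $S_j=\sum_{n=1}^jf(z_n)$ has norm $O(j\,\disc(j))$. With $\beta_j=(\ln j)^k/(k!\,j)$, summation by parts turns the sum into
\[
\beta_iS_i+\sum_{j<i}(\beta_j-\beta_{j+1})S_j .
\]
The first term is $O(\disc(i)(\ln i)^k)$, and the $j$-th summand is $O(\disc(j)\ln^k(j+1)/j)$. This gives the first claim. In the $\eta$-regular case the series converges, with tail $O(i^{-\eta}(\ln i)^k)$.
\end{proof}

\subsection{The sharp no-hair theorem}\label{sec:tail}

\begin{theorem}[Sharp no-hair theorem]\label{thm:tail}
Let the continuation be regular and let Assumption~\ref{ass:background} hold. For any two prompts:
\begin{enumerate}
\item[(a)] As $t\to\infty$,
\begin{equation}\label{eq:tail}
\Delta_L(t)=\frac{(\ln t)^{L-1}}{(L-1)!\,t}\big(F(z_t)+o(1)\big),\qquad F=\sT_L\cdots\sT_2\,\sS\big(Q(x')-Q(x)\big).
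\end{equation}
\item[(b)] If $R=I$, $L\ge2$ and $x'$ is a reordering of $x$, then
\[
\Delta_L(t)=\frac{(\ln t)^{L-2}}{(L-2)!\,t}\big(F^\circ(z_t)+o(1)\big),\qquad F^\circ=\sT_L\cdots\sT_3\,D_2 .
\]
\item[(c)] If the continuation is $\eta$-regular, there are $C^1$ functions $F_{L,0},\dots,F_{L,L-1}$ on $X$, with $F_{L,L-1}=F$, such that
\[
\Delta_L(t)=\frac1t\sum_{k=0}^{L-1}\frac{(\ln t)^k}{k!}F_{L,k}(z_t)+O\Big(\frac{(\ln t)^{L-1}}{t^{1+\eta}}\Big).
\]
\end{enumerate}
Empty products of operators are the identity.
\end{theorem}
\begin{proof}
\emph{Direct path.} If $\Delta_{l-1}\equiv0$, then $Y_j=0$ and $\Lambda_i=1$, so \eqref{eq:linear} reads
\begin{equation}\label{eq:start}
\Delta_l(i)=\big(D_l(z_i)+\eps_i\big)/i .
\end{equation}
This always applies to $l=1$. In case (b) it also applies to $l=2$. Indeed, for $R=I$ the output of the first block depends only on the current token and the multiset of visible tokens, so $\Delta_1\equiv0$.

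\emph{Relay.} Suppose $\Delta_{l-1}(j)=\frac{(\ln j)^k}{k!\,j}(f(z_j)+o(1))$ with $f$ smooth. Apply \eqref{eq:Y}, and then Lemma~\ref{lem:log} to the Lipschitz map $y\mapsto\Gamma_l(\cdot,y)f(y)$ with values in $C^1(X)$. We get, uniformly on $X$,
\[
\sum_{j=1}^iY_j=\frac{(\ln i)^{k+1}}{(k+1)!}\big(\sT_lf+o(1)\big).
\]
Since $\Lambda_i=O((\ln i)^{k+1})$, every other term of \eqref{eq:linear} is $o((\ln i)^{k+1}/i)$. So $\Delta_l$ has the same form as $\Delta_{l-1}$, with $k+1$ and $\sT_lf$ in place of $k$ and $f$. Together with \eqref{eq:start} and \eqref{eq:D1}, this proves (a) and (b).

\emph{Lower powers.} For one layer, (c) is \eqref{eq:start}. Assume (c) for $l-1$ layers. By \eqref{eq:Y},
\[
Y_j=\sum_{k=0}^{l-2}\frac{(\ln j)^k}{k!\,j}\,\Gamma_l(\cdot,z_j)F_{l-1,k}(z_j)+O\big(j^{-1-\eta}(\ln j)^{l-2}\big)\quad\text{in }C^1(X).
\]
The errors are summable, with tail $O(i^{-\eta}(\ln i)^{l-2})$. Lemma~\ref{lem:log} then gives a function $\Omega_l\in C^1(X)$ such that
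\[
\sum_{j=1}^iY_j=\Omega_l+\sum_{k=1}^{l-1}\frac{(\ln i)^k}{k!}\,\sT_lF_{l-1,k-1}+O\big(i^{-\eta}(\ln i)^{l-2}\big).
\]
Insert this into \eqref{eq:linear}, where $\eps_i\Lambda_i=O(i^{-\eta}(\ln i)^{l-1})$. We obtain (c) for $l$ layers, with $F_{l-1,l-1}:=0$ and
\begin{equation}\label{eq:coeff}
F_{l,0}=A_lF_{l-1,0}+D_l+\Omega_l,\qquad F_{l,k}=A_lF_{l-1,k}+\sT_lF_{l-1,k-1}\quad(1\le k<l).
\end{equation}
In particular $F_{L,L-1}=F$.
\end{proof}

In words, the first block converts the charge into an offset of size $1/t$, and each later block applies its relay operator and integrates once in $\ln t$. Whatever the network computes \emph{inside} the prompt enters through $D_2,\dots,D_L$ and misses at least one integration. This is why only the charge reaches the leading order.

\begin{corollary}[Amplitude and oscillation]\label{cor:amplitude}
In the setting of Theorem~\ref{thm:tail}, let $r$ be the least norm of the functions in Assumption~\ref{ass:background}. Then
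\begin{equation}\label{eq:limsup}
\limsup_{t\to\infty}\frac{t\,\delta_L(t)}{(\ln t)^{L-1}}\le\frac{4(1+\mu)VP\,e^{2B}\kappa^{L-1}}{(L-1)!}.
\end{equation}
If $\nu=p\otimes m$ and the tokens of both prompts have positive frequency, then
\begin{equation}\label{eq:mean}
\lim_{T\to\infty}\frac1T\sum_{t=2}^T\frac{t\,\delta_L(t)}{(\ln t)^{L-1}}\le\frac{2(1+\mu)V\kappa^{L-1}}{(L-1)!}\Big(\sum_j\frac1{p_{x_j}}+\sum_j\frac1{p_{x'_j}}\Big).
\end{equation}
Whenever $\nu=p\otimes m$, there are smooth functions $\mathcal W_{vw}:G\to\mathbb R^d$, independent of the prompts, with
\begin{equation}\label{eq:wave}
F(z_t)=\sum_j\mathcal W_{c_tx'_j}(R^{t-j})-\sum_j\mathcal W_{c_tx_j}(R^{t-j}).
\end{equation}
\end{corollary}
\begin{proof}
Differentiating \eqref{eq:E} gives $\|\Gamma_l(z,y)\|\le(1+\mu)\sum_{\rm heads}(\rho+2\lambda V)\,a(z,y)$, with the constants of each head. Since $\int a(z,y)\,\nu(dy)=1$, the operator $\sT_l$ has norm at most $\kappa$ for the supremum norm. Also $\|E_1\|\le2(1+\mu)Ve^{2B}$, and $D_1$ has at most $2P$ terms. This proves \eqref{eq:limsup}.

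Let $\nu=p\otimes m$. By invariance of $m$ and induction on $l$, $H_l(v,g)$ does not depend on $g$. Each head therefore has
\[
a\big((v,g),(w,g')\big)=a_{vw}(g^{-1}g'),\qquad\sum_wp_w\int a_{vw}\,dm=1 .
\]
For the norm $\|f\|_*=\max_v\int\|f(v,g)\|\,m(dg)$, Fubini's theorem gives $\|\sT_lf\|_*\le\kappa\|f\|_*$. Since $\int a_{vw}\,dm\le1/p_w$, we also have $\|\sS[(w,g')]\|_*\le2(1+\mu)V/p_w$. By \eqref{eq:tail} and regularity, the limit in \eqref{eq:mean} equals $\int\|F\|\,d\nu/(L-1)!$, and $\int\|F\|\,d\nu\le\|F\|_*$. This proves \eqref{eq:mean}. Finally, $\sS$ and $\sT_l$ commute with translations of $G$, which gives \eqref{eq:wave} with $\mathcal W_{vw}(g)=(\sT_L\cdots\sT_2\sS[(w,I)])(v,g)$.
\end{proof}

\begin{remark}[What the constant shows]
For the same $r$, the bound that \eqref{eq:xiang} gives in place of \eqref{eq:limsup} is at least $3(1+\mu)VP\,e^{2BL}(2\kappa)^{L-1}$. It pays $e^{2B}$ in every block for the possibility that attention favours the perturbed keys. At leading order the perturbation is spread over the text, and the normalisation of attention cancels this cost in all blocks after the first.
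\end{remark}

\begin{remark}[Rotary frequencies]
The Fourier series of $t\mapsto\mathcal W_{vw}(R^t)$ contains only integer combinations of the $\omega_a$. Xiang observed a positional oscillation of the first-layer offset and asked how it is related to the rotary frequencies. Equation \eqref{eq:wave} gives the relation at late times, at every depth. We have not compared it with those measurements.
\end{remark}

\section{Almost every transformer attains the bound}\label{sec:generic}

Theorem~\ref{thm:tail} gives a lower bound only where its coefficient is non-zero. Fix an architecture with $d\ge6$, a regular continuation and two prompts. Let $\Theta$ be the Euclidean space of all weights, embeddings included.

\subsection{Non-degeneracy is generic}

Let $\mathcal U\subset\Theta$ be the set of weights for which $\Pi$ annihilates no value of $H_0,\dots,H_L$, no value of $\tilde H_l$ in a sequential block, and none of the corresponding states at the positions of the two prompts. Assumption~\ref{ass:background} holds on $\mathcal U$.

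\begin{lemma}\label{lem:generic}
The set $\mathcal U$ is open and connected, and its complement is Lebesgue null. The functions $H_L$, $F$ and $F^\circ$ are real-analytic on $\mathcal U\times X$.
\end{lemma}
\begin{proof}
Let $\hat X$ be the disjoint union of $X$ and the prompt positions of the two runs. It is compact, and its components are analytic manifolds of dimension at most $d/2$. We go through the residual updates in order, two per sequential block and one per parallel block. We maintain an open connected set $\mathcal V\subset\Theta$ of full measure such that the current state $H(\theta,z)$ is analytic and $\Pi H\ne0$ on $\mathcal V\times\hat X$. Initially $\mathcal V=\{\Pi e_v\ne0\text{ for all }v\}$, the complement of finitely many subspaces of codimension at least $d-1$.

The next state has the form $H^+=H+Wf$. Here $W$ collects the output matrices of the update, with any bias as an extra column, and neither $H$ nor $f$ depends on $W$. The function $f$ is analytic on $\mathcal V\times\hat X$, because integrating a jointly analytic function over the compact space $X$ preserves analyticity. Where $\Pi H^+=0$ we must have $f\ne0$, so the derivative of $\Pi H^+$ in $W$ maps onto the range of $\Pi$. The zero set of $\Pi H^+$ is therefore a finite union of submanifolds of dimension at most
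\[
\dim\Theta+d/2-(d-1)\le\dim\Theta-2 .
\]
Its projection to $\mathcal V$ is relatively closed, since $\hat X$ is compact, and has Hausdorff dimension at most $\dim\Theta-2$. Such a set is null and does not disconnect $\mathcal V$. Remove it and continue. The final set is $\mathcal U$.

The functions $F$ and $F^\circ$ are built from these states by analytic maps, finite sums and integration over $X$, so they are analytic too.
\end{proof}

\subsection{A solvable family of networks}

By analyticity it will be enough to find, for each pair of prompts, one network with a non-zero tail. We consider three cases.
\begin{enumerate}
\item[(I)] Some rotary angle is not a rational multiple of $\pi$, no token has frequency $p_v=1$, and $x\ne x'$.
\item[(II)] $R=I$ and $Q(x)\ne Q(x')$.
\item[(III)] $R=I$, $L\ge2$, and $x'\ne x$ is a reordering of $x$. Both prompts begin with a token $\#$ that occurs nowhere else in them.
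\end{enumerate}
Standard rotary encodings satisfy the condition on the angles in (I), since $\omega_1=1$. Some condition on the text is needed there: if the prompts and the continuation all repeat one token, the offset is zero.

\begin{lemma}\label{lem:witness}
In cases (I) and (II) there are weights in $\mathcal U$ for which $F$ does not vanish identically on any connected component of $X$. In case (III) the same holds for $F^\circ$.
\end{lemma}
\begin{proof}
Choose orthogonal vectors $\xi_0,\xi_1,\xi_2$ of length $\sqrt d$ in the range of $\Pi$. Put $n_a(h)=\langle\xi_a,\LN(h)\rangle/d$ and $n=n_0+n_1$. At a point $\xi_0/\gamma$ or $\xi_1/\gamma$ with $\gamma>0$, we have $n=1$ and $n_2=0$. The derivatives of $n_0,n_1,n_2$ in the direction $\xi_2$ at such a point are $0,0,\gamma$.

We use one head per block, and set all other output matrices and all biases to zero. The values are $u=\tau n_1\xi_2$ in block $1$ and $u=\tau n_2\xi_2$ in later blocks, with $\tau$ small. These values, and the logits below, are realised by matrices of rank at most one. Each embedding will be a positive multiple of $\xi_0$ or $\xi_1$. At $\tau=0$ every state is an embedding, so the weights lie in $\mathcal U$ for small $\tau$. In each case we show that $\tau^{-L}F$, or $\tau^{-L}F^\circ$, converges as $\tau\to0$ to a scalar function times $\xi_2$, and that this function is non-zero somewhere on each of the finitely many components of $X$.

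\emph{Case (I).} Let $\omega$ be the angle in question, and let $\phi(g)$ be the angle by which $g\in G$ turns its plane. The homomorphism $\phi$ maps $G$ onto the circle, and so maps each component of $G$ onto it. Under $\nu$, the angle $\phi(g_y)$ is uniform.

After exchanging the prompts if necessary, there is a position $j_*$ at which $x'$ has a token $v_*$ and $x$ has another token or none. Put $\sigma(v)=\mathbf 1[v=v_*]$ and $e_v=\xi_{\sigma(v)}$. In every block use the logit
\[
s(h,\bar h,g)=\beta\,n(h)\,n(\bar h)\cos\phi(g),\qquad\beta>0 .
\]
For $l\ge2$, the operator $\sT_l/\tau$ converges in norm as $\tau\to0$. If $f$ is a scalar function of the angle alone, the limit sends $f\xi_2$ to $(\mathsf Kf)\xi_2$, where $\mathsf K$ is convolution on the circle with the probability density proportional to $e^{\beta\cos\phi}$. Expanding the exponential shows that all Fourier coefficients of this density are positive. Hence $\mathsf K$ is injective. In block $1$, $D_1=\tau f_\beta\xi_2$ for a function $f_\beta$ of the angle, computed below. Thus $\tau^{-L}F\to(\mathsf K^{L-1}f_\beta)\xi_2$, and it remains to find $\beta$ with $f_\beta\not\equiv0$.

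Let $m_1$ be the uniform probability measure on the unit circle in $\mathbb R^2$. Let $m_*\le m_1$ be the image of $\nu|_{\{v_*\}\times G}$ under $(v,g)\mapsto(\cos\phi(g),\sin\phi(g))$. For $j\le0$ put $\zeta_j=(\cos j\omega,\sin j\omega)$ and
\[
a_j=\sigma(x'_j)-\sigma(x_j),\qquad b_j=\mathbf 1[j>-|x'|]-\mathbf 1[j>-|x|],
\]
where an absent token has $\sigma=0$. Write $\mathcal Lq(\mathbf y)=\int e^{\langle\mathbf y,\zeta\rangle}q(d\zeta)$ for the Laplace transform, and take $\mathbf y=\beta(\cos\phi,\sin\phi)$. A first-block query of angle $\phi$ has $Z=\mathcal Lm_1(\mathbf y)$ and $U=\tau\xi_2\,\mathcal Lm_*(\mathbf y)/Z$. By \eqref{eq:E},
\[
Z^2f_\beta(\phi)=\sum_je^{\langle\mathbf y,\zeta_j\rangle}\,\mathcal L(a_jm_1-b_jm_*)(\mathbf y).
\]
The right side is the Laplace transform of a compactly supported signed measure, namely the sum over $j$ of the translates of $a_jm_1-b_jm_*$ by $\zeta_j$.

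Suppose $f_\beta\equiv0$ for every $\beta>0$. Then this measure is zero. The points $\zeta_j$ are distinct, so the summands live on distinct circles, any two of which share at most two points. The summands have no atoms, so they are mutually singular and each vanishes. Taking total masses gives $a_j=b_jp_{v_*}$ for all $j$. This is impossible at $j_*$, where $a_{j_*}=1$, $b_{j_*}\in\{0,1\}$ and $p_{v_*}<1$.

\emph{Case (II).} Let $q=Q(x')-Q(x)$ and choose $v_*$ with $q(v_*)\ne0$. Define $\sigma$ and the embeddings as before, and set all logits to zero. Since $q$ has total mass zero, $D_1=\tau q(v_*)\xi_2$. The limit of $\sT_l/\tau$ fixes the constant function $\xi_2$. Hence $\tau^{-L}F\to q(v_*)\xi_2$.

\emph{Case (III).} Write $x=\#v_2\cdots v_P$ and $x'=\#v'_2\cdots v'_P$. Take $e_\#=\xi_1$ and $\gamma_\#=1$. For the other tokens take $e_v=\xi_0/\gamma_v$, with distinct $\gamma_v>0$. Use the logit $(\ln\beta)\,n(h)\,n_1(\bar h)$ in block $1$ and zero logits afterwards. After block $1$, the $k$-th token of $x$ has state $e_{v_k}+\tau\frac{\beta}{\beta+k-1}\xi_2$, and likewise for $x'$. The prompts have equal length, so the terms $U$ cancel in $D_2$, and
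\[
D_2=\tau^2f(\beta)\,\xi_2+O(\tau^3),\qquad f(\beta)=\sum_{k=2}^P(\gamma_{v'_k}-\gamma_{v_k})\frac{\beta}{\beta+k-1}.
\]
The rational function $f$ has a pole at $1-k$ whenever $v_k\ne v'_k$. So $f(\beta)\ne0$ for some $\beta>0$. The limit of $\sT_l/\tau$ multiplies the constant function $\xi_2$ by $\bar\gamma=\sum_vp_v\gamma_v>0$. Hence $\tau^{-L}F^\circ\to\bar\gamma^{L-2}f(\beta)\xi_2\neq0$.
\end{proof}

\subsection{What survives}

\begin{theorem}[Exact rate for almost all weights]\label{thm:generic}
Fix an architecture with $d\ge6$ and a regular continuation. There is a Lebesgue null set of weights, depending on the continuation only through $\nu$, outside which Theorem~\ref{thm:tail} applies and the following hold for all pairs of prompts simultaneously.
\begin{enumerate}
\item[(a)] In case (I), the offset has exact order $(\ln t)^{L-1}/t$.
\item[(b)] For $R=I$, we have $\delta_L(t)\asymp(\ln t)^{L-1}/t$ for all large $t$ if $Q(x)\ne Q(x')$, and $\delta_L(t)=o((\ln t)^{L-1}/t)$ otherwise.
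\item[(c)] In case (III), $\delta_L(t)\asymp(\ln t)^{L-2}/t$ for all large $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
There are countably many pairs of prompts, so it suffices to treat one. By Lemma~\ref{lem:generic}, Theorem~\ref{thm:tail} applies to almost all weights. It gives all the upper bounds, including the second claim of (b).

In cases (I) and (II), Lemma~\ref{lem:witness} gives a point $z$ in each component of $X$ for which $\theta\mapsto F(\theta,z)$ is not identically zero on $\mathcal U$. This function is analytic and $\mathcal U$ is connected, so its zero set is null. Hence, for almost all weights, $F$ is a non-zero analytic function on every component of $X$. The same holds for $F^\circ$ in case (III).

If $R=I$, the components are finitely many points. The coefficient is then bounded away from zero, which gives (b) and (c).

In case (I), the zero set of each $F(v,\cdot)$ is $m$-null. The marginal of $\nu$ on $G$ is $m$, so $\nu(F=0)=0$. Given $\eps>0$, choose $a>0$ with $\nu(\|F\|\le a)\le\eps$. The set $\{\|F\|\le a\}$ is closed, so by weak convergence the times with $\|F(z_t)\|\le a$ have upper density at most $\eps$. At all other large times, \eqref{eq:tail} gives $t\,\delta_L(t)/(\ln t)^{L-1}\ge a/(2(L-1)!)$.
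\end{proof}

The theorem holds with probability one for weights drawn from any density. It separates the two architectures. Without positional encodings, the leading tail determines the centred token counts and nothing else about the prompt. With rotary encodings it distinguishes every prompt from every other.

The same rates are visible in the model's predictions, so the next-token bound of \cite[Corollary 1]{xiang} also has the right order for almost every network.

\begin{corollary}[The next token]
Include the unembedding $W_U$ among the weights. Then statements (a)--(c) of Theorem~\ref{thm:generic} hold for almost all weights with $\delta_L(t)$ replaced by the total-variation distance between the two next-token distributions.
\end{corollary}
\begin{proof}
Let $\mathcal P(h)=\mathrm{softmax}(W_U\LN(h))$. On $\mathcal U$, Lemma~\ref{lem:background} gives
\[
\mathcal P(h'_L(t))-\mathcal P(h_L(t))=\big(D\mathcal P(H_L(z_t))+o(1)\big)\Delta_L(t).
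\]
The leading coefficient is thus the analytic function $D\mathcal P(H_L)F$, or $D\mathcal P(H_L)F^\circ$. Each of the three cases forces $|\Sigma|\ge2$. In the networks of Lemma~\ref{lem:witness}, give one token the output logit $n_2$ and the others the logit $0$. Then $D\mathcal P(e_v)\xi_2\ne0$ for every $v$, so that lemma holds for the new coefficient. The proof of Theorem~\ref{thm:generic} now applies unchanged.
\end{proof}

\begin{remark}[Exceptional times]
They cannot be removed from (a) in general. Take $L=1$, one head, two tokens of positive frequency, connected $G$, $\nu=p\otimes m$, and let $x'$ be a reordering of $x$. Then $F(v,\cdot)$ is a fixed vector times a scalar function of mean zero. It has a zero, and $z_t$ visits each neighbourhood of that zero infinitely often.
\end{remark}

\section{Discussion and conclusion}

The bound of \cite{xiang} has the right order for almost every transformer, and along regular text it can be replaced by an asymptotic equality. The coefficient separates the prompt from the network: the prompt supplies a charge, and each block supplies one linear operator. The recursion \eqref{eq:coeff} for the coefficients is a linear relay model derived from the nonlinear network, without assuming uniform attention or a small difference between the prompts.

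The results have limits. We do not bound the time at which the leading term takes over, and the lower coefficients may contain the exponentials that Corollary~\ref{cor:amplitude} removes from the leading one. Theorem~\ref{thm:generic} does not certify any particular trained network. Without positional encodings, pairs of equal charge outside case (III) receive no lower bound. The asymptotic formula covers neither ReLU activations nor the distance biases of Section~\ref{sec:dilution}.

The main open question concerns free generation. Theorem~\ref{thm:tail} applies to a sampled continuation whenever that continuation is regular and its background is non-degenerate. We have not shown when a model's own text is regular, or how the limit $\nu$ then depends on the prompt.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:text}}

View $G$ as a closed subgroup of the torus of rotary angles. For an integer vector $k$, let $\chi_k$ be the corresponding character and put $\alpha=\langle k,\omega\rangle$, so that $\chi_k(R^j)=e^{\mathrm ij\alpha}$. By the Stone--Weierstrass theorem, the functions $f_{v,k}(w,g)=\mathbf 1[w=v]\chi_k(g)$ span a dense subspace of $C(X)$.

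\emph{Regularity.} Apply Birkhoff's theorem to the product of the shift with the rotation of the circle by $\alpha$. It shows that $\frac1n\sum_{j=1}^n\mathbf 1[c_j=v]e^{\mathrm ij\alpha}$ converges almost surely. There are countably many pairs $(v,k)$, so almost surely $\nu_n$ converges weakly.

\emph{The limit.} Assume the covariance bound, with $\gamma<1$ without loss of generality, and let $p$ be the law of $c_1$. Then
\begin{equation}\label{eq:char}
\int f_{v,k}\,d(\nu_n-p\otimes m)=\frac1n\sum_{j=1}^n\big(\mathbf 1[c_j=v]-p_v\big)e^{\mathrm ij\alpha}+p_v\Big(\frac1n\sum_{j=1}^ne^{\mathrm ij\alpha}-\mathbf 1[\alpha\in2\pi\mathbb Z]\Big).
\end{equation}
The first term has second moment $O(n^{-\gamma})$, uniformly in $k$. The second is zero if $\alpha\in2\pi\mathbb Z$ and is $O\big(1/(n\operatorname{dist}(\alpha,2\pi\mathbb Z))\big)$ otherwise. So the almost sure limit is $p\otimes m$.

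\emph{The rate.} We use Mahler's transcendence measure for $\pi$ \cite{mahler}: for each $D$ there are $c,A>0$ such that $|\pi-\beta|\ge c\,\mathcal H^{-A}$ for every algebraic $\beta$ of degree at most $D$ and height at most $\mathcal H$.

Let the angles be algebraic, let $\|k\|_\infty\le N$ with $N\ge2$, and let $2\pi b$ be a multiple of $2\pi$ nearest to $\alpha$, so that $|b|=O(N)$. The numbers $\alpha$ and, for $b\neq0$, $\alpha/(2b)$ have bounded degree and height $N^{O(1)}$. Liouville's inequality for $b=0$, and Mahler's bound for $b\ne0$, show that $\operatorname{dist}(\alpha,2\pi\mathbb Z)$ is either zero or at least $N^{-O(1)}$.

Let $f$ be $1$-Lipschitz on $X$. After subtracting a constant it is bounded by the diameter of $X$. Extend each $f(v,\cdot)$ to the whole torus with the same Lipschitz constant. Its Fej\'er mean of order $N$ approximates it uniformly to within $O(N^{-1/2})$ and has $N^{O(1)}$ bounded coefficients. By \eqref{eq:char},
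\[
\mathbb E\,\disc(n)=O\big(N^{-1/2}+N^{O(1)}n^{-\gamma/2}\big).
\]
Taking $N$ to be a small power of $n$ gives $\mathbb E\,\disc(n)=O(n^{-2\eta_0})$ for some $\eta_0>0$. Choose an integer $a\ge2$ with $a\eta_0>1$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\disc(j^a)\le j^{-a\eta_0}\le1/j$ for all large $j$. For $j^a\le n\le(j+1)^a$, the measures $\nu_n$ and $\nu_{j^a}$ differ by $O(1/j)$ in total variation. Hence $\disc(n)=O(n^{-1/a})$ almost surely. \qed

\end{document}
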